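# The Spectrum Determines the Complexity of Sobolev Classes on Manifolds, in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the manifold hypothesis, the error of approximating Sobolev functions by a class of statistical complexity $n$ is expected to depend only on intrinsic geometry. Known bounds have the form $n^{-k/d}$, with constants depending on the manifold and its dimension $d$. They say little unless $n$ is exponential in $d$. In this work, we determine the optimal error for every $n$, up to constants that depend on neither the ambient nor the intrinsic dimension. On any compact manifold of nonnegative Ricci curvature, the pseudo-dimension width of the $W^{1,p}$ ball in $L^p$ is of order $\lambda_n^{-1/2}$ for all $1\le p<\infty$, where $\lambda_n$ is the $n$-th Laplace eigenvalue. In $L^q$ with $q<p$, it is given by an extremal eigenvalue that depends only on $1/q-1/p$. We give versions for negative curvature bounds and for higher smoothness. As a consequence, we find the minimax risk of bounded Lipschitz regression on every compact manifold with Ricci curvature at least $-1$, for every sample size, up to absolute constants.

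## 1 Introduction

A common explanation for the success of learning with very many features is that data lie near a manifold of much smaller dimension $d$. Tan, Mukherjee, Tang and Schönlieb (2024) examined this through approximation theory. They showed that a class of pseudo-dimension $n$ approximating the unit ball of $W^{1,p}$ on a compact manifold has error at least $c\,n^{-1/d}$ for large $n$. The constant and the threshold for $n$ involve the dimension, curvature, volume and injectivity radius, but no embedding.

The intrinsic dimension is itself not small. Estimates for image datasets are in the tens (Pope et al., 2021). For such $d$, the factor $n^{-1/d}$ hardly changes over all feasible $n$, while the constant above contains a factor exponentially small in $d$. To know how hard approximation is on a given manifold, one needs matching upper and lower bounds that hold for each $n$ and lose nothing as $d$ grows.

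We prove such bounds. The answer is a spectral quantity $R_{n,s}$ (Definition 2.5), and the only geometric assumption is a lower bound on the Ricci curvature. Theorem 3.1 identifies the width of the $W^{1,p}$ ball in $L^q$ with $R_{n,s}$, where $1/s=1/q-1/p$, up to factors depending only on $q$. It applies if the curvature is nonnegative, if $p=q$, or if the manifold is homogeneous. Theorem 3.2 treats the remaining cases with a loss in the index $n$, and Theorem 3.3 treats higher smoothness. Corollary 3.4 gives the statistical consequence.

### 1.1 Related Works

**Widths in fixed dimension.** Maiorov and Ratsaby (1999) studied pseudo-dimension widths of Sobolev balls on the cube, and Tan et al. (2024) carried their lower bound to manifolds. For Kolmogorov widths and entropy on manifolds, see Geller and Pesenson (2011) and Ehler and Filbir (2013). For ReLU networks, see Chen et al. (2022) and Siegel (2023). These works concern the decay in $n$ on a fixed domain.

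**Dimension-free inequalities.** Under nonnegative Ricci curvature, the first eigenvalue controls approximation by constants. Buser (1982) and Ledoux (2004) proved this for $W^{1,1}$, and Milman (2009) proved it for all exponents, including Lipschitz functions. Theorem 3.1 is an analogue of Milman's theorem for every $n$. Dimension-free comparisons of $\lambda_n$ with $\lambda_1$ are due to Funano and Shioya (2013) and Liu (2014). Funano (2016, 2023) compares other pairs of eigenvalues with dimensional constants, using a Borsuk–Ulam type argument in the first of these papers. The eigenvalue comparison needed here is proved in Appendix C.

**Lipschitz regression in high dimension.** The closest statistical work is by Bizeul and Klartag (2025). They bound the entropy of Lipschitz functions under isotropic log-concave measures. This gives minimax rates, in a range of sample sizes, when polynomials approximate at the Gaussian rate. Their use of random polynomials and semigroup smoothing is a precedent for our Step 2.

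## 2 Background

The letters $c,C$ denote positive absolute constants that may change between occurrences. Subscripts show any dependence on parameters, and $\asymp$ denotes a two-sided bound with such constants.

### 2.1 Pseudo-Dimension and Widths

**Definition 2.1.** The *pseudo-dimension* of a class $\mathcal H$ of real functions is the largest $n$ for which there are points $x_i$ and numbers $b_i$, $i\le n$, such that $(\operatorname{sign}(h(x_i)-b_i))_{i\le n}$ takes all $2^n$ values as $h$ ranges over $\mathcal H$. Here $\operatorname{sign}0=1$. The *nonlinear $n$-width* of $W\subset L^q$ is
$$\rho_n(W,L^q)=\inf_{\mathcal H}\ \sup_{f\in W}\ \inf_{h\in\mathcal H}\|f-h\|_q ,$$
where $\mathcal H$ ranges over classes of $q$-integrable functions of pseudo-dimension at most $n$.

A linear space of dimension $l$ has pseudo-dimension $l$. We use two further standard facts.

**Proposition 2.2.**

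(a) *A union of $N$ translates of a linear space of dimension $l\ge1$ has pseudo-dimension at most $C(l+\log N)$.*

(b) *Let $\mathcal S$ be a countable class of measurable $\pm1$-valued functions of VC dimension at most $N$, where $N\ge1$. Let $\nu$ be a probability measure. If a centered Gaussian process satisfies $\mathbb E(X_\sigma-X_{\sigma'})^2\le\|\sigma-\sigma'\|_{L^2(\nu)}^2$, then $\mathbb E\sup_{\mathcal S}X_\sigma\le C\sqrt N$.*

For (a), Sauer's lemma gives $2^m\le N(em/l)^l$ if $m\ge l$ points are shattered. Part (b) is the entropy integral of Dudley (1967) combined with the packing bound of Haussler (1995).

### 2.2 Riemannian Geometry

Throughout, $(M,g)$ is a compact connected Riemannian manifold without boundary, and $\mu=e^{-V}\mathrm{vol}$ is a probability measure with $V$ smooth. All integrals and norms refer to $\mu$. We fix $\kappa\ge0$ with
$$\mathrm{Ric}+\nabla^2V\ge-\kappa^2g .$$
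For constant $V$ this is an ordinary Ricci bound. Let $\Delta=\Delta_g-\langle\nabla V,\nabla\cdot\rangle$, let $0=\lambda_0<\lambda_1\le\dots$ be the eigenvalues of $-\Delta$, and let $P_\tau=e^{\tau\Delta}$. Bochner's inequality reads
$$\tfrac12\Delta|\nabla u|^2\ge|\nabla^2u|^2+\langle\nabla u,\nabla\Delta u\rangle-\kappa^2|\nabla u|^2. \tag{1}$$

**Proposition 2.3** (Hamilton, 1993; Ledoux, 2004). *Let $t>0$ and $\kappa t\le1$.*

(a) *If $0\le h\le1$ and $h$ is not zero almost everywhere, then $\sqrt{\log(1/P_{t^2}h)}$ and $P_{t^2}h$ are $1/t$-Lipschitz.*

(b) *For $f\in W^{1,1}$,*
$$\|f-P_{t^2}f\|_1\le\iint|f(x)-f(y)|\,P_{t^2}(x,dy)\,\mu(dx)\le4t\|\nabla f\|_1 .$$

*Proof.* The reverse logarithmic Sobolev inequality (Bakry et al., 2014, Thm. 5.5.2) gives $t^2|\nabla\log P_{t^2}h|^2\le3\log(1/P_{t^2}h)$, which implies (a). Hence, for $|\varphi|\le1$,
$$\int\varphi\,(f-P_{t^2}f)=\int_0^{t^2}\!\!\int\langle\nabla P_\tau\varphi,\nabla f\rangle\,d\mu\,d\tau\le4t\|\nabla f\|_1 .$$
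This extends to indicators of sets of finite perimeter, for which the first two quantities in (b) coincide. The coarea formula then gives the second inequality in (b). The first is Jensen's inequality. ∎

### 2.3 Sobolev Functions and the Spectral Scale

**Definition 2.4.** Put $Df=(|\nabla f|^2+\kappa^2|f|^2)^{1/2}$ and $\mathcal L=\kappa^2-\Delta$. The *Sobolev balls* are
$$W_p=\{f\in W^{1,p}:\|Df\|_p\le1\},\qquad H^k_p=\{f:\|\mathcal L^{k/2}f\|_p\le1\}.$$

For $\kappa=0$, the ball $W_p$ constrains only the gradient. For $\kappa=1$, the ball $\{\|f\|_p\le1,\ \|\nabla f\|_p\le1\}$ of Tan et al. lies between $W_p$ and $2W_p$. Every compact manifold admits $\kappa=1$ after a choice of the unit of length.

**Definition 2.5.** A *speed* is a measurable function $r$ on $M$ that is bounded above and below by positive constants. Let $\lambda_0(r)\le\lambda_1(r)\le\dots$ be the eigenvalues of $r^2\mathcal L$, that is,
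$$\lambda_n(r)=\min_{\dim E=n+1}\ \max_{0\ne f\in E}\frac{\|Df\|_2^2}{\|f/r\|_2^2}.$$
For $1\le s\le\infty$, the *spectral scale* is
$$R_{n,s}=\inf_r\frac{\|r\|_s}{\sqrt{\lambda_n(r)}} .$$

Thus $1/R_{n,s}$ is the highest $n$-th frequency that $M$ can have when the local wave speed has $L^s$ norm one. The sequence $R_{n,s}$ is nonincreasing in $n$. Since $\lambda_n(r)$ increases with $r$,
$$R_{n,\infty}=(\lambda_n+\kappa^2)^{-1/2}.$$

## 3 Main Result

We first state the results, then outline and prove the main theorem. Supporting lemmas are in Appendices B and C. From now on,
$$1\le q\le p\le\infty,\qquad q<\infty,\qquad \frac1s=\frac1q-\frac1p .$$

**Theorem 3.1.** *Suppose that at least one of the following holds:*

1. *$\kappa=0$;*
2. *$p=q$;*
3. *$V$ is constant and the isometry group of $M$ is transitive.*

*Then for every $n\ge1$,*
$$c_q\,R_{n,s}\le\rho_n(W_p,L^q)\le C_q\,R_{n,s}.$$
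*The constants depend only on $q$. In cases 2 and 3, $R_{n,s}\asymp(\lambda_n+\kappa^2)^{-1/2}$.*

In particular, the width sees $(p,q)$ only through $s$. For example, approximating Lipschitz functions in $L^2$ is as hard as approximating $W^{1,2}$ functions in $L^1$. Without assumptions 1–3, we prove the same characterization up to a change of index (Appendix D).

**Theorem 3.2.** *There is an absolute integer $C_0$ such that, for every $\kappa\ge0$ and $n\ge1$,*
$$\rho_n(W_p,L^q)\ge c_qR_{C_0n,s}\qquad\text{and}\qquad\rho_N(W_p,L^q)\le C_qR_{n,s},$$
*where $N=\lceil C_qn\log(2n)\rceil$. If $q\le2\le p$, one can take $N=n$ and approximate by a linear space.*

The next result covers higher smoothness (Appendix E).

**Theorem 3.3.** *In the setting of Theorem 3.1, let $1<q\le p<\infty$ and let $k\ge1$ be an integer. Then for every $n\ge1$,*
$$\rho_n(H^k_p,L^q)\asymp_{k,p,q}(R_{n,ks})^k .$$

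For the statistical consequence, suppose that $(M,\mu)$ is known. We observe $m$ independent pairs $(X_i,Y_i)$, where $X_i\sim\mu$ and $Y_i$ is $f(X_i)$ plus independent standard Gaussian noise. The following is proved in Appendix A.

**Corollary 3.4.** *Let $\kappa=1$. For every $m\ge1$, with absolute constants,*
$$\inf_{\hat f}\ \sup_{|f|\le1,\ \mathrm{Lip}(f)\le1}\mathbb E\|\hat f-f\|_2^2\ \asymp\ \min_{n\ge1}\Big(\frac nm+R_{n,2}^2\Big).$$

The proofs face two difficulties. First, volume comparison for geodesic balls loses factors exponential in $d$, so we use heat flow in place of packings. Second, eigenfunctions may concentrate on sets of very small measure, which matter less when $q<p$. A model is the density proportional to $e^{-x}$ on $[0,T]$. Its eigenvalues $1/4+(\pi n/T)^2$ stay bounded for $n\le T$, yet the $L^2$ widths of Lipschitz functions tend to zero uniformly in $T$. The variable speed accounts for this effect.

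### 3.1 Proof Sketch

**Step 1.** We solve a nonlinear eigenvalue problem in which the speed is a function of the density of its own eigenfunctions. This plays the role of a change of density in the sense of Lewis (1978).

**Step 2.** We take a Gaussian combination of these eigenfunctions and smooth each of its levels for a suitable time. The result is a random function with controlled $W^{1,p}$ norm.

**Step 3.** Any good approximation of this function reveals a vector correlated with the Gaussian coefficients. A class of small pseudo-dimension cannot do so.

**Step 4.** For the upper bound, we make the speed Lipschitz and pass from $L^q$ to $L^2$ by the Mazur map, as in the extrapolation argument of Matoušek (1997). This bounds covering numbers at one scale.

**Step 5.** The inequality $R_{n,s}\le CR_{2n,s}$ lets us sum over scales and removes the constant factors in the index.

### 3.2 Proof of Theorem 3.1

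Write $R_n=R_{n,s}$. Steps 1–4 do not use assumptions 1–3.

**Step 1. A self-consistent family of eigenfunctions.** For vector-valued maps, $|\nabla\Phi|$ denotes the Hilbert–Schmidt norm.

**Claim 1.** *Let $n\ge1$ and $0<\varepsilon<R_{n-1}/2$. There is a $C^1$ map $\Phi:M\to\mathbb R^l$, for some $l$, such that*
$$\int|\Phi|^2=1,\qquad\int\Phi\Phi^{\top}\preceq\frac1nI,\qquad\int|\Phi|^{1+2/s}D\Phi\le\frac1\varepsilon. \tag{2}$$

*Proof.* Consider the convex set of operators $0\le T\le I$ on $L^2(\mu)$ with $\operatorname{tr}T=n$ and $\operatorname{tr}(\mathcal LT)<\infty$. If $T=\sum\theta_i\,\psi_i\otimes\psi_i$ with $\psi_i$ orthonormal, its density is $b_T=\sum\theta_i\psi_i^2$. Define $\Gamma(0)=0$ and $\Gamma'(x)=\varepsilon^{-2}(1+x/n)^{-2/s}$. We minimize
$$\operatorname{tr}(\mathcal LT)-\int\Gamma(b_T).$$
The sublevel sets of the first term are compact in trace norm, because $\lambda_j\to\infty$. The second term is bounded and continuous, because $0\le\Gamma'\le\varepsilon^{-2}$ and $\|b_T-b_{T'}\|_1\le\operatorname{tr}|T-T'|$. So a minimizer $T$ exists.

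Put $r=\varepsilon(1+b_T/n)^{1/s}$ and $H=\mathcal L-r^{-2}$. The potential is bounded, so $H$ has discrete spectrum and $C^1$ eigenfunctions. Differentiating along segments shows that $T$ also minimizes the linear functional $T'\mapsto\operatorname{tr}(HT')$. Therefore $T$ is the identity on eigenspaces of $H$ below its $n$-th lowest eigenvalue, and zero on those above. In particular, $T$ is a finite sum as above, with each $\psi_i$ an eigenfunction of $H$ at or below that eigenvalue.

It follows that $r$ is a $C^1$ speed. Since $\|r\|_s=2^{1/s}\varepsilon<R_{n-1}$, we have $\lambda_{n-1}(r)<1$. Thus $H$ has at least $n$ negative eigenvalues, and each $\psi_i$ has a negative eigenvalue. Test its equation against $r^2\theta_i\psi_i$ and sum:
$$\int r^2\sum_i\theta_i(D\psi_i)^2+\frac12\int\langle\nabla r^2,\nabla b_T\rangle\le\int b_T=n .$$
The second integral is nonnegative, since $r$ is a nondecreasing function of $b_T$. Set $\Phi=(\sqrt{\theta_i/n}\,\psi_i)_i$. The first two conditions in (2) hold, and $\|rD\Phi\|_2\le1$. The third follows from $r\ge\varepsilon|\Phi|^{2/s}$ and Cauchy–Schwarz. ∎

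**Step 2. A random Sobolev function.** Let $\xi$ be a standard Gaussian vector in $\mathbb R^l$, and put $u=\langle\xi,\Phi\rangle$. By (2), Cauchy–Schwarz and the sixth Gaussian moment,
$$\mathbb E\|u\|_2^2=1,\qquad\mathbb E\int|u|^{1+2/s}Du\le4/\varepsilon .$$
Fix $c_0=10^{-8}$ and $\beta=c_0^q/24$. For $j\in\mathbb Z$ put
$$\varphi_j=\min\{1,(2^{-j}u-1)_+\},\qquad m_j=\mu(u>2^j),\qquad t_j=\beta\varepsilon\,4^{j/s}.$$
Note that $\sum_j4^jm_j\le\frac43\|u\|_2^2$. With $J=\{j:\kappa t_j\le1\}$ and $\sup\emptyset=0$, define
$$f^*=\sup_{j\in\mathbb Z}4^{j/q}\big(\varphi_j-\tfrac12\big)_+,\qquad f=\sup_{j\in J}4^{j/q}\big(P_{t_j^2}\varphi_j-\tfrac12\big)_+ .$$
Choosing $j$ with $2^{j+1}\le u<2^{j+2}$ shows that
$$f^*\ge\tfrac12(u/4)^{2/q}\ \text{ where }u>0,\qquad f^*=0\ \text{ where }u\le0. \tag{3}$$

The $j$-th term of $f$ vanishes outside $U_j=\{P_{t_j^2}\varphi_j>1/2\}$, and $\mu(U_j)\le2m_j$. It is identically zero for large $j$. By Proposition 2.3(a), its Lipschitz constant is at most $4^{j/q}/t_j=4^{j/p}/(\beta\varepsilon)$. Since $\kappa\le1/t_j$ on $J$, the function $f$ is Lipschitz with $Df\le\sqrt2(\beta\varepsilon)^{-1}\sup_j4^{j/p}1_{U_j}$. Hence, also for $p=\infty$,
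$$\|Df\|_p\le\frac{\sqrt2}{\beta\varepsilon}\big(3\|u\|_2^2\big)^{1/p},\qquad\|f\|_q^q\le3\|u\|_2^2. \tag{4}$$

To compare $f$ with $f^*$, let $e_j=|P_{t_j^2}\varphi_j-\varphi_j|$ for $j\in J$, and $e_j=\varphi_j$ otherwise. As $0\le e_j\le1$, we have $|f-f^*|^q\le\sum_j4^je_j$. For $j\in J$, Proposition 2.3(b) gives
$$\|e_j\|_1\le4t_j2^{-j}\int_{\{2^j<u<2^{j+1}\}}|\nabla u| .$$
For $j\notin J$ we have $\|e_j\|_1\le\kappa t_jm_j$. Summing,
$$\mathbb E\sum_j4^j\|e_j\|_1\le6\beta\varepsilon\,\mathbb E\int|u|^{1+2/s}Du\le24\beta. \tag{5}$$
Thus $\mathbb E\|f-f^*\|_q\le c_0$.

Finally, let $f_\xi=f$ if $\|u\|_2^2\le1000$, and $f_\xi=0$ otherwise. The second event has probability at most $10^{-3}$. By (4), we always have $\|Df_\xi\|_p\le C_q/\varepsilon$.

**Step 3. Approximation forces correlation.** Let $\nu=|\Phi|^2\mu$, a probability measure, and let $\vartheta=\frac14(|\Phi|/80)^{2/q}$. For a function $h$, define
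$$\sigma_h=\operatorname{sign}(h-\vartheta),\qquad v_h=\int\sigma_h|\Phi|\,\Phi\,d\mu\in\mathbb R^l .$$
The matrix inequality in (2) gives
$$|v_h|\le n^{-1/2},\qquad|v_h-v_{h'}|\le n^{-1/2}\|\sigma_h-\sigma_{h'}\|_{L^2(\nu)}. \tag{6}$$

**Claim 2.** *If a random function $h$ satisfies $\mathbb E\|h-f_\xi\|_q\le c_0$, then $\mathbb E\langle\xi,v_h\rangle>1/2$.*

*Proof.* Let $Z=\{|h-f^*|\ge\vartheta\}$. Then
$$\nu(Z)\le\min\{1,\ 6400\cdot4^q\|h-f^*\|_q^q\}\le25600\,\|h-f^*\|_q ,$$
so $\mathbb E\nu(Z)\le10^{-3}+51200c_0<1/400$. Outside $Z$, (3) shows that $\sigma_h=-1$ where $u\le0$ and $\sigma_h=1$ where $u\ge|\Phi|/20$. Hence $\sigma_hu\ge|u|-|\Phi|/10-2|u|1_Z$ everywhere. Multiply by $|\Phi|$, integrate, and use Cauchy–Schwarz:
$$\mathbb E\langle\xi,v_h\rangle\ge\sqrt{2/\pi}-\tfrac1{10}-2\sqrt{\mathbb E\nu(Z)}>\tfrac12 .\qquad∎$$

Suppose that $\mathcal H$ has pseudo-dimension at most $N$, and that every $f_\xi$ is at distance less than $c_0$ from $\mathcal H$. Since $L^q$ is separable, we may take $\mathcal H$ countable and let $h$ be its first element within $c_0$ of $f_\xi$. The class $\{\sigma_h:h\in\mathcal H\}$ has VC dimension at most $N$. Claim 2, (6) and Proposition 2.2(b) give
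$$\tfrac12<\mathbb E\sup_{h\in\mathcal H}\langle\xi,v_h\rangle\le C\sqrt{N/n}.$$
This fails for $n=C_0N$ with $C_0$ a large absolute integer. Rescaling $f_\xi$ into $W_p$ and letting $\varepsilon$ increase, we conclude that
$$\rho_N(W_p,L^q)\ge c_qR_{C_0N}\qquad(N\ge1). \tag{7}$$

**Step 4. Covering at one scale.**

**Claim 3.** *There are $A,B\ge1$, depending only on $q$, such that the following hold for all $n\ge1$.*

(a) *Let $S$ have $L^q$ diameter at most $t$, where $t>4AR_n$, and suppose $\|D(f-f')\|_p\le4$ for all $f,f'\in S$. Then $S$ splits into at most $B^n$ sets of $L^q$ diameter at most $t/2$.*

(b) *If $\varepsilon>R_n$, every $(n+1)$-dimensional subspace of $W^{1,p}$ contains an $f$ with $\|f\|_q<A\varepsilon\|Df\|_p$.*

*Proof.* The Mazur map $\mathsf Mf=\operatorname{sign}(f)|f|^{q/2}$ is an odd uniform homeomorphism between the unit balls of $L^q$ and $L^2$, with moduli depending only on $q$ (Benyamini and Lindenstrauss, 2000, Sec. 9.1). Choose $\eta=\eta_q\le1/2$ so that, on the unit ball, $\|\mathsf Mf-\mathsf Mf'\|_2\le4\eta$ implies $\|f-f'\|_q\le1/2$.

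For $\varepsilon>R_n$, let $U=\{f:\|f\|_q\le1,\ \|Df\|_p\le1/(A\varepsilon)\}$. Apply Lemma B.2 to $F=\operatorname{sign}(f)|f|^q$. By Hölder's inequality, there is an $n$-dimensional space $E$ such that, for all $f\in U$,
$$\operatorname{dist}_{L^2}(\mathsf Mf,E)^2\le Cq\|r\|_s\|f\|_q^{q-1}\|Df\|_p+C\delta\le C_\delta\,q/A+C\delta .$$
Choose $\delta$, and then $A$, to make this at most $\eta^2$.

The unit ball of $E$ has an $\eta$-net of size at most $(3/\eta)^n$. So $U$ splits into that many sets of diameter at most $1/2$. For (a), take $\varepsilon=t/(4A)$ and $f_0\in S$, and note that $(S-f_0)/t\subset U$.

For (b), the Borsuk–Ulam theorem gives an $f$ in the subspace with $\|f\|_q=1$ and $\mathsf Mf\perp E$. Then $\operatorname{dist}_{L^2}(\mathsf Mf,E)=1$, so $f\notin U$. ∎

Let $W^0=\{f\in2W_p:\int f=0\}$, so that $W_p\subset W^0+\mathbb R$. Given $0\ne f\in W^0$ and $\varepsilon>R_1$, part (b) provides $h=af+b$ with $1=\|h\|_q<A\varepsilon\|Dh\|_p$. Here $|b|=|\int h|\le1$, so $|a|\le2/\|f\|_q$. Also $\kappa\le2/\|f\|_q$. Thus $\|Dh\|_p\le2|a|+\kappa\le6/\|f\|_q$, and
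$$\sup_{f\in W^0}\|f\|_q\le6AR_1. \tag{8}$$

**Step 5. Summing over scales.** Under any of assumptions 1–3, Proposition C.2 gives an absolute integer $b\ge1$ with
$$R_n\le2^bR_{2n}\qquad(n\ge1). \tag{9}$$
Together with (7), this proves the lower bound. By (8) and (9), every $R_n$ is positive.

Let $n=2^i$, and put $a_j=13A\,2^{b(i-j)}R_n$ for $0\le j\le i$. By (9), $a_j\ge13AR_{2^j}$. By (8), $W^0$ has diameter at most $a_0$. To pass from pieces of diameter $a_{j-1}$ to pieces of diameter $a_j$, apply Claim 3(a) $b$ times with index $2^j$. The final number of pieces is at most $B^{b(2+4+\dots+2^i)}\le B^{2bn}$. Therefore
$$W^0\text{ has a }13AR_n\text{-net in }L^q\text{ consisting of at most }e^{C_qn}\text{ of its elements}. \tag{10}$$
Add all constants to this net. By Proposition 2.2(a), the resulting class has pseudo-dimension at most $C_1n$, where $C_1=C_1(q)\ge1$. It approximates $W_p$ within $13AR_n$.

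Given $N\ge C_1$, take the largest power of two $n\le N/C_1$. Then $\rho_N\le13AR_n\le C_qR_N$ by (9). For $1\le N<C_1$, approximate by constants and use (8) and (9). The last assertion of the theorem is contained in Definition 2.5 and Proposition C.2. ∎

### 3.3 Relationship with existing bounds

For $p=q$ and a fixed manifold, Weyl's law turns Theorem 3.1 into $\rho_n\asymp n^{-1/d}$ for large $n$, with constants depending on the manifold. This agrees with the rate of Tan et al. (2024). The theorem also describes all smaller $n$. For example, on the unit sphere $\mathbb S^d$, $d\ge2$, the number of eigenvalues up to $j(j+d-1)$ lies between $\binom{d+j}{j}$ and $2\binom{d+j}{j}$. With $\kappa=0$, we obtain for all $q\le p$
$$\rho_n(W_p,L^q)\asymp_q\begin{cases}d^{-1/2},&1\le n\le d,\\[4pt]\sqrt{\dfrac{\log(1+d/\log n)}{d\log n}},&d\le n\le2^d,\\[10pt]d^{-1}n^{-1/d},&n\ge2^d.\end{cases}$$
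The classical rate appears only in the last regime.

The restrictions on the exponents are needed. If $q>p$, then $W^{1,p}\not\subset L^q$ in large dimension. If $p=q=\infty$, the sphere contains $e^{cd}$ points at mutual distance at least one. Hence $\rho_n(W_\infty,L^\infty)\ge1/2$ for exponentially large $n$, while $\lambda_n^{-1/2}\le d^{-1/2}$.

## 4 Conclusion

Under a Ricci lower bound, the statistical complexity of a Sobolev class is a spectral quantity. Dimension, volume and injectivity radius affect it only through the spectrum, up to constants depending on the exponents. The same quantity gives the minimax risk of Lipschitz regression. We have not removed the logarithm in Theorem 3.2, which remains when $\kappa>0$, $q<p$ and $2\notin[q,p]$. We have also not optimized the dependence on $q$.

## Appendix A. Sample Complexity

We prove Corollary 3.4. Here $p=\infty$ and $q=s=2$, and the class in the corollary lies between $W_\infty$ and $\sqrt2\,W_\infty$.

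**Upper bound.** Let $\psi_1,\dots,\psi_n$ be an orthonormal basis of the linear space from Theorem 3.2. Estimate $\int f\psi_j$ by $m^{-1}\sum_iY_i\psi_j(X_i)$. Each estimate is unbiased and has variance at most $2/m$. The risk is therefore at most $2n/m+CR_n^2$.

**Lower bound.** Let $n\ge1$ be least with $n/m\ge R_n^2$. The minimum in the corollary is at most $2n/m$. We claim that $R_{n-1}^2\ge n/(2m)$. For $n\ge2$ this follows from minimality. For $n=1$, a constant test function and Jensen's inequality give $\lambda_0(r)\le\|r\|_2^2$, so $R_0\ge1$.

We may thus run Steps 1–3 with $\varepsilon=\frac13\sqrt{n/m}$. Take the regression function to be $\alpha f_\xi$, where $\alpha=c\varepsilon$ and $c\le1/2$ is small enough that $\alpha f_\xi\in W_\infty$. Compare the law of the data with its law under $f=0$. By (4), the mutual information between $\xi$ and the data satisfies
$$\mathcal I\le\tfrac m2\alpha^2\,\mathbb E\|f_\xi\|_2^2\le\tfrac32m\alpha^2 .$$
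For an estimator $\hat f$, put $h=\hat f/\alpha$. As in Russo and Zou (2016), the Donsker–Varadhan inequality and (6) give $\theta\,\mathbb E\langle\xi,v_h\rangle\le\mathcal I+\theta^2/(2n)$ for all $\theta>0$. Hence $\mathbb E\langle\xi,v_h\rangle\le\sqrt{2\mathcal I/n}<1/2$. By Claim 2, $\mathbb E\|\hat f-\alpha f_\xi\|_2>c_0\alpha$. The risk is therefore at least $cn/m$. ∎

## Appendix B. Localization Lemmas

Let $\chi(x)=\cos(\pi x/2)$ for $|x|<1$, and $\chi(x)=0$ otherwise. Given a $\delta$-Lipschitz speed $r$ and $t\in2^{\mathbb Z}$, put $\chi_t=\chi(\log_2(r/t))$. This function vanishes outside $\{t/2<r<2t\}$, and
$$\sum_t\chi_t^2=1,\qquad\sum_t|\nabla\chi_t|^2\le6\delta^2/r^2. \tag{11}$$

**Lemma B.1.** *Let $0<\delta\le1/40$, $n\ge1$ and $\varepsilon>R_{n,s}$. There is a $\delta$-Lipschitz speed $r$ with*
$$\kappa r\le1,\qquad\|r\|_s\le C_\delta\,\varepsilon,\qquad\lambda_n(r)\ge1/400 .$$
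*Moreover, for each $\alpha\in[0,1]$ there is an $n$-dimensional space $E_\alpha$ such that*
$$\inf_{e\in E_\alpha}\|r^{\alpha-1}(h-e)\|_2\le40\,\|r^\alpha Dh\|_2\qquad(h\in W^{1,2}). \tag{12}$$

It matters that the eigenvalue bound does not deteriorate as $\delta\to0$.

*Proof.* Choose a speed $r_0$ with $\lambda_n(r_0)=1$ and $\|r_0\|_s\le\varepsilon$. For $t\in2^{\mathbb Z}$ with $\kappa t\le1$, define
$$h_t=P_{t^2}1_{\{r_0>t\}},\qquad\theta_t=\min\Big\{1,\big(2-\delta\sqrt{\log(1/h_t)}\big)_+\Big\},\qquad r=\max_t\,t\theta_t ,$$
with $\theta_t=0$ if $h_t=0$. We have $\theta_t=1$ for $t<\inf r_0$, and $\theta_t=0$ for $t\ge\|r_0\|_\infty$. So $r$ is a speed with $\kappa r\le1$ and $\|r\|_\infty\le\|r_0\|_\infty$. It is $\delta$-Lipschitz by Proposition 2.3(a). Where $\theta_t>0$ we have $h_t>e^{-4/\delta^2}$. For $s<\infty$, Markov's inequality therefore gives
$$\int r^s\le e^{4/\delta^2}\sum_tt^s\mu(r_0>t)\le2e^{4/\delta^2}\int r_0^s .$$

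We next show that if $t\in2^{\mathbb Z}$ and $f\in W^{1,2}$ vanishes outside $\{r<t\}$, then
$$\|f\|_2^2\le5t^2\big(\|Df\|_2^2+\|f/r_0\|_2^2\big). \tag{13}$$
This is immediate if $\kappa t>1$. Otherwise $\theta_t<1$, and so $h_t<1/2$, on $\{r<t\}$. Write $f=f_1+f_2$ with $f_1=f1_{\{r_0>t\}}$. Then $\|f_2\|_2\le t\|f/r_0\|_2$. By symmetry of the heat kernel,
$$\langle P_{t^2}f_1,f_1\rangle\le\int f_1^2h_t\le\tfrac12\|f_1\|_2^2 .$$
Hence
$$2^{-1/2}\|f_1\|_2\le\|(I-P_{t^2})^{1/2}f_1\|_2\le t\|\nabla f\|_2+\|f_2\|_2 ,$$
and (13) follows.

For general $f$, apply (13) to $\chi_tf$ at scale $2t$, and sum over $t$. The IMS identity $\sum_t|\nabla(\chi_tf)|^2=|\nabla f|^2+f^2\sum_t|\nabla\chi_t|^2$ and (11) give
$$\|f/r\|_2^2\le80\big(\|Df\|_2^2+6\delta^2\|f/r\|_2^2+\|f/r_0\|_2^2\big).$$
Here $480\delta^2\le1/2$, and $\|f/r_0\|_2\le\|Df\|_2$ on a subspace of codimension $n$. On that subspace, $\|f/r\|_2\le20\|Df\|_2$. Thus $\lambda_n(r)\ge1/400$.

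Finally, substitute $f=r^\alpha h$ and use $Df\le r^\alpha Dh+\delta r^{\alpha-1}|h|$. This gives $\|r^{\alpha-1}h\|_2\le40\|r^\alpha Dh\|_2$ on a subspace of codimension $n$. By the min–max principle, (12) holds with $E_\alpha$ spanned by the first $n$ eigenfunctions of the form $\|r^\alpha Dh\|_2^2$ on $L^2(r^{2\alpha-2}\mu)$. ∎

**Lemma B.2.** *Let $r$ and $E=E_1$ be as in Lemma B.1. If $F\in W^{1,1}$ and $G=\operatorname{sign}(F)|F|^{1/2}$, then*
$$\operatorname{dist}_{L^2}(G,E)^2\le C\int r\big(|\nabla F|+\kappa|F|\big)+C\delta\|F\|_1 .$$

*Proof.* Sums run over the finitely many $t$ with $\chi_t\not\equiv0$. These satisfy $\kappa t/2\le1$. Put
$$G_t=\chi_tG,\qquad H_t=P_{t^2/4}G_t,\qquad Q_t=\langle G_t,G_t-H_t\rangle,\qquad Q=\sum_tQ_t .$$
With $F_t=\chi_t^2F$, we have $(G_t(x)-G_t(y))^2\le2|F_t(x)-F_t(y)|$. Proposition 2.3(b) gives
$$Q_t=\tfrac12\iint(G_t(x)-G_t(y))^2P_{t^2/4}(x,dy)\mu(dx)\le2t\|\nabla F_t\|_1 .$$
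By (11), it follows that $Q\le4\int r|\nabla F|+20\delta\|F\|_1$.

The spectral theorem gives $\|G_t-H_t\|_2^2\le Q_t$ and $t^2\|\nabla H_t\|_2^2\le4Q_t$. Also $\sum_t\|H_t\|_2^2\le\|F\|_1$. Let $H=\sum_t\chi_tH_t$. Since $G=\sum_t\chi_tG_t$, Cauchy–Schwarz and (11) yield
$$\|G-H\|_2^2\le Q,\qquad\|r\nabla H\|_2^2\le32Q+12\delta^2\|F\|_1 .$$
As $\kappa r\le1$, we also have $\|\kappa rH\|_2^2\le2Q+2\int\kappa r|F|$. Apply (12) to $H$ with $\alpha=1$. ∎

## Appendix C. Doubling the Index

**Lemma C.1.** *Let $r$ be a smooth $\delta$-Lipschitz speed, and let $0=\zeta_0<\zeta_1\le\dots$ be the eigenvalues of $-r^2\Delta$. For $n\ge1$,*
$$\zeta_{2n}\le C\big(\zeta_n+\delta^2+\kappa^2\|r\|_\infty^2\big).$$

*Proof.* For smooth $u$, put $X=\|r\nabla^2u\|_2$, $Y=\|r\Delta u\|_2$ and $Z=\|\nabla u\|_2$. Multiply (1) by $r^2$ and integrate by parts:
$$X^2\le2\delta XZ+Y^2+2\delta YZ+\kappa^2\|r\|_\infty^2Z^2 .$$
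Therefore
$$\big\|\nabla(r|\nabla u|)\big\|_2^2\le2X^2+2\delta^2Z^2\le8Y^2+\Theta Z^2,\qquad\Theta=14\delta^2+4\kappa^2\|r\|_\infty^2 .$$

For the rest of the proof, we work with the metric $r^{-2}g$ and the measure $r^{-2}\mu$, whose Laplacian is $r^2\Delta$. In this structure the last inequality reads $\|\nabla|\nabla u|\|_2^2\le8\|\Delta u\|_2^2+\Theta\|\nabla u\|_2^2$. Rescale the metric so that $8\zeta_n+\Theta=1$. We must show that $\zeta_{2n}\le C$.

Let $\Sigma$ be the $(n-1)$-sphere of functions $u$ with $\|\nabla u\|_2=1$ in the span of the eigenfunctions numbered $1,\dots,n$. For $u\in\Sigma$ and $a=|\nabla u|$,
$$\|a\|_2=1,\qquad\|\nabla a\|_2\le1,\qquad\|\Delta u\|_2\le1 .$$
Fix $\gamma=1.1$ and $\tau\ge400$. For $j\in\mathbb Z$, define
$$\psi_j=a\,\chi(\log_\gamma a-j),\qquad\theta_j=\tau\gamma^{-j}u,\qquad w_j=\psi_j\sin\theta_j,\qquad X_j=\psi_j\cos\theta_j\,\nabla\theta_j .$$
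The function $\psi_j$ vanishes outside $S_j=\{\gamma^{j-1}<a<\gamma^{j+1}\}$, and $|\nabla\psi_j|\le18|\nabla a|1_{S_j}$. On $S_j$ we have $\tau/\gamma\le|\nabla\theta_j|\le\tau\gamma$. Direct differentiation gives
$$|\nabla w_j-X_j|\le18|\nabla a|1_{S_j},\qquad|\operatorname{div}X_j+\tau^2w_j|\le\tfrac14\tau^2|w_j|+\gamma\tau\big(18|\nabla a|+|\Delta u|\big)1_{S_j}.$$

Let $w^0$ and $w^1$ be the sums of the $w_j$ over even and odd $j$. Within each sum the sets $S_j$ are disjoint, so the sums converge in $W^{1,2}$. Write $\|h\|_*^2=\|\nabla h\|_2^2+\tau^2\|h\|_2^2$. For $w=w^0$ or $w^1$, integration by parts gives
$$\Big|\int\langle\nabla w,\nabla h\rangle-\tau^2\int wh\Big|\le\big(\tfrac14\|w\|_*+40\big)\|h\|_* . \tag{14}$$

Let $\Pi$ be the spectral projection of $-\Delta$ for $[\tau^2/3,3\tau^2]$. Outside this interval, $|\zeta-\tau^2|\ge(\zeta+\tau^2)/2$. If $\Pi w=0$, take $h=\operatorname{sign}(-\Delta-\tau^2)w$ in (14). The left side is then at least $\frac12\|w\|_*^2$, so $\|w\|_*\le160$. On the other hand, $\sum_j(|X_j|^2+\tau^2w_j^2)\ge\tau^2a^2/\gamma^2$, whence
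$$\|w^0\|_*+\|w^1\|_*\ge\tau/\gamma-36>320 .$$

So the map $u\mapsto(\Pi w^0,\Pi w^1)$ has no zero on $\Sigma$. It is odd, and it is continuous by dominated convergence. The Borsuk–Ulam theorem gives $2\operatorname{rank}\Pi\ge n$. The four values $\tau=400\cdot4^i$, $0\le i\le3$, give disjoint intervals. Together they contain at least $2n$ positive eigenvalues, so $\zeta_{2n}\le C$. ∎

**Proposition C.2.** *If $\kappa=0$, or $s=\infty$, or assumption 3 of Theorem 3.1 holds, then $R_{n,s}\le CR_{2n,s}$ for all $n\ge1$. Under assumption 3, also $R_{n,s}\asymp R_{n,\infty}$.*

*Proof.* For $s=\infty$, apply Lemma C.1 with $r=1$.

Let $\kappa=0$ and $\varepsilon>R_{2n,s}$. Take $r$ from Lemma B.1 with index $2n$. Choose a smooth $2\delta$-Lipschitz function $r'$ with $r\le r'\le2r$ (Azagra et al., 2007). Then
$$1/400\le\lambda_{2n}(r')\le C\big(\lambda_n(r')+4\delta^2\big).$$
For a small absolute $\delta$, this gives $\lambda_n(r')\ge c$. Hence $R_{n,s}\le C\|r'\|_s\le C\varepsilon$.

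Now assume condition 3. The speed $r=1$ shows that $R_{n,s}\le R_{n,\infty}$. Conversely, let $\|r\|_s=1$, so that $\mu(r\le2)\ge1/2$. Let $E$ be the sum of the eigenspaces of $-\Delta$ with eigenvalue at most $\lambda_{3n+2}$, and put $N=\dim E\ge3n+3$. By transitivity, the squares of an orthonormal basis of $E$ sum to $N$ at every point.

The form $\int_{\{r\le2\}}f^2$ on $E$ thus has trace at least $N/2$, and its eigenvalues lie in $[0,1]$. At least $N/3\ge n+1$ of them are $1/4$ or more. Hence
$$\lambda_n(r)\le16(\lambda_{3n+2}+\kappa^2)\le C(\lambda_n+\kappa^2),$$
by the case $s=\infty$. This proves $R_{n,s}\asymp R_{n,\infty}$, and the doubling inequality follows. ∎

## Appendix D. Proof of Theorem 3.2

The lower bound is (7). For the upper bounds, fix $\varepsilon>R_{n,s}$.

**The case $q\le2\le p$.** Choose $\alpha\in[0,1]$ with $\alpha/s=1/2-1/p$, so that $(1-\alpha)/s=1/q-1/2$. Use Lemma B.1 with $\delta=1/40$. Hölder's inequality on both sides of (12) gives
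$$\inf_{e\in E_\alpha}\|f-e\|_q\le40\|r\|_s^{1-\alpha}\|r^\alpha Df\|_2\le40\|r\|_s\|Df\|_p\le C\varepsilon\qquad(f\in W_p).$$

**The general case.** By Theorem 3.1 we may assume $\kappa>0$, so that $W_p$ is bounded in $L^q$. We use the determinant argument of Mityagin and Henkin (1963). Let $\mathsf d_l\in(0,\infty)$ be the supremum of $|\det(a_i(f_j))_{i,j\le l}|$ over $f_j\in W_p$ and functionals $a_i$ on $L^q$ of norm at most one.

Take a system of size $n+1$ with determinant at least $\mathsf d_{n+1}/2$. The entries of the inverse matrix are at most $2\mathsf d_n/\mathsf d_{n+1}$ in absolute value. So every $f=\sum c_jf_j$ satisfies
$$\|Df\|_p\le\sum|c_j|\le2(n+1)^2(\mathsf d_n/\mathsf d_{n+1})\|f\|_q .$$
Claim 3(b) now gives $\mathsf d_{n+1}/\mathsf d_n\le2(n+1)^2A\varepsilon$.

Next take a system of size $n$ with determinant at least $\mathsf d_n/2$. Define $Sf=\sum_jc_j(f)f_j$ by requiring $a_i(Sf)=a_i(f)$ for all $i$. For $f\in W_p$, Cramer's rule and the Schur complement formula give
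$$|c_j(f)|\le2,\qquad\|f-Sf\|_q\le2\mathsf d_{n+1}/\mathsf d_n\le4(n+1)^2A\varepsilon .$$

Split $W_p$ into $(4n)^n$ classes, on each of which every $c_j$ varies by at most $1/n$. If $f,f'$ lie in one class, then $\|D((I-S)(f-f'))\|_p\le3$. After $C\log(2n)$ applications of Claim 3(a), the image of each class under $I-S$ is split into pieces of diameter at most $4A\varepsilon$.

Thus $W_p$ lies within $4A\varepsilon$ of a union of $\exp(C_qn\log(2n))$ translates of $\operatorname{span}(f_1,\dots,f_n)$. Apply Proposition 2.2(a) and let $\varepsilon\downarrow R_{n,s}$. ∎

## Appendix E. Proof of Theorem 3.3

We use two classical dimension-free estimates, valid for $1<a<\infty$. The first is the Riesz transform bound $\|\nabla f\|_a\le C_a\|\mathcal L^{1/2}f\|_a$ (Bakry, 1987; Carbonaro and Dragičević, 2013). The second is the analyticity of symmetric contraction semigroups (Stein, 1970), in the form
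$$\|(\tau\mathcal L)^{k/2}e^{-\tau\mathcal L}\|_{L^a\to L^a}\le C_{k,a}\qquad(\tau>0).$$
In this appendix constants may depend on $k,p,q$, and $R_n=R_{n,ks}$. Inequality (9) holds for this sequence by Proposition C.2.

**Upper bound.** Let $B_a$ be the unit ball of the mean-zero functions in $L^a$. On mean-zero functions, put
$$T=\mathcal L^{-1/2}=\pi^{-1/2}\int_0^\infty\tau^{-1/2}e^{-\kappa^2\tau}P_\tau\,d\tau .$$
This formula gives $\kappa\|Tf\|_a\le\|f\|_a$. With the Riesz bound, $TB_a\subset CW_a$.

Define $1/p_i=1/p+i/(ks)$ for $0\le i\le k$, so that $p_k=q$. By (10), for $n$ a power of two, $TB_{p_i}$ is covered by $e^{Cn}$ mean-zero translates of $CR_nB_{p_{i+1}}$. Composing these covers, $T^kB_p$ is covered by $e^{Cn}$ translates of $CR_n^kB_q$. Similarly, (8) gives $T^kB_p\subset CR_1^kB_q$. Since $H^k_p\subset2T^kB_p+\mathbb R$, we conclude as in Step 5.

**Lower bound.** Run Steps 1 and 2 with $ks$ in place of $s$, so that $t_j=\beta\varepsilon4^{j/(ks)}$. Replace the two suprema by
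$$f^*=\sum_{j\in\mathbb Z}4^{j/q}\varphi_j,\qquad f=\sum_{j\in J}4^{j/q}P_{t_j^2}\varphi_j .$$
Statements (3) and (5) still hold, for any $\beta>0$. The partial sums $\Sigma_j=\sum_{i\le j}4^{i/q}e_i$ are at most $C4^{j/q}$, so $\Sigma_j^q-\Sigma_{j-1}^q\le C4^je_j$. Hence $|f-f^*|^q\le C\sum_j4^je_j$. We can therefore choose $\beta=\beta_q$ with $\mathbb E\|f-f^*\|_q\le c_0$.

It remains to replace (4). Put $a_j=4^{j/p}$. Put $z_j=(t_j^2\mathcal L)^{k/2}P_{t_j^2}\varphi_j$ for $j\in J$, and $z_j=0$ otherwise. Then
$$\mathcal L^{k/2}f=(\beta\varepsilon)^{-k}z,\qquad z=\sum_ja_jz_j .$$
Fix exponents $1<b_0<p<b_1<\infty$. Since $\kappa t_j\le1$ on $J$, analyticity gives $\|z_j\|_b^b\le Cm_j$ for $b=b_0,b_1$. Split the sum at $j=i$ and apply Markov's inequality to each part:
$$a_i^p\,\mu(|z|>2a_i)\le C\Big(\sum_{j\le i}\big(\tfrac{a_j}{a_i}\big)^{1-p/b_1}(4^jm_j)^{1/b_1}\Big)^{b_1}+C\Big(\sum_{j>i}\big(\tfrac{a_j}{a_i}\big)^{1-p/b_0}(4^jm_j)^{1/b_0}\Big)^{b_0}.$$
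Both kernels decay geometrically in $|i-j|$. Summing over $i$ with Young's convolution inequality gives
$$\|z\|_p^p\le C\sum_j4^jm_j\le C\|u\|_2^2 .$$
Thus $\|\mathcal L^{k/2}f_\xi\|_p\le C\varepsilon^{-k}$. Step 3 now applies unchanged and yields $\rho_N(H^k_p,L^q)\ge cR_{C_0N}^k$. By (9), this is at least $cR_N^k$. ∎
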